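# Bandits with Hidden Discounted Memory: Minimax Regret without a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose rewards depend on a hidden state, driven by past actions through unknown linear dynamics, with regret measured against the best sequence of actions. Existing guarantees need the state to forget quickly. We determine what happens when it does not. If the dynamics have dimension $n$, real eigenvalues, and effective memory horizon at most $H\le T$, the minimax regret is
$$\tilde\Theta\Big(\sqrt T+\min\big\{H,\ (T^2H^{4n})^{1/(4n+3)}\big\}\Big).$$
With no stability margin it is $\tilde\Theta(T^{1-1/(4n+3)})$. If rewards depend on arbitrarily many discounted memory vectors with bounded total weight, it is $\Theta(T\log\log T/\log T)$. The restriction to real eigenvalues cannot be dropped: one complex pair forces regret $\Omega(\sqrt{HT})$, which is linear without a margin.

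## 1 Introduction

A recommendation changes the user who receives it. Habits, fatigue and trust build up and fade at different rates, and a platform observes none of them directly. A standard model collects these effects in a hidden state with linear dynamics. For this model, Choi et al. (2025) obtained regret $\tilde O(T^{2/3})$ against the best action sequence, and Hwang et al. (2026) improved the rate to $\tilde O(\sqrt T)$.

Both results assume stable dynamics and truncate the memory to a short window. This leaves open the case in which long-run planning matters most, when the state changes on a time scale comparable to the whole interaction. Even for a scalar state with a known memory horizon $H$, the general bound of Khosravi et al. (2023) is $\tilde O(H^{1/3}T^{2/3})$, which is vacuous at $H=T$. Is a stability margin necessary for sublinear regret, and what does a long memory cost?

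We answer both questions, adopting the long-memory regime of Agarwal and Brown (2023), who studied menu recommendations for agents with discounted memory. They observed that a long memory moves slowly. A learner can therefore pause for a burst of queries much shorter than the memory horizon, fit a *local* model at the current memory vector, and follow that model until it needs refreshing. The learner never waits for the memory to clear.

In their setting the memory vector is observed, its discount factor is known, and Lipschitz continuity says how far a local model can be trusted. Here the memory is hidden, it has several unknown discount factors, and the benchmark plans over the whole horizon. Our algorithms also use short probes, and our main step is an extrapolation bound: a model which is accurate on all probes of length $L$ is accurate everywhere, with errors amplified by about $(H/L)^{2n}$. Our lower bounds show that this amplification determines the minimax rate.

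### 1.1 Setting

In each of $T$ rounds we choose an action and observe a noisy reward. The reward has a direct term and a term which is bilinear in the action and the hidden state. The action then moves the state. All parameters are unknown, and the state cannot be reset. We normalize the total influence of each action, so that rewards stay bounded however long the memory is.

### 1.2 Our Results

In Section 3 we give an algorithm for $n$-dimensional dynamics with real eigenvalues. With memory horizon $H=T^c$, its regret is as follows, up to logarithmic factors.

| Memory horizon | $c\le 1/2$ | $1/2\le c\le 2/3$ | $2/3\le c\le 1$ | unrestricted |
|---|---|---|---|---|
| Regret | $T^{1/2}$ | $T^c$ | $T^{(4nc+2)/(4n+3)}$ | $T^{(4n+2)/(4n+3)}$ |

The dynamics may be noisy and need not be diagonalizable.

In Section 4 we remove the bound on the dimension. For mixtures of discounted memory vectors we obtain regret $O(T\log\log T/\log T)$, without knowing the discount factors or how many there are.

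In Section 5 we prove matching lower bounds for all of these rates, using only two actions.

In Section 6 we show that a two-dimensional state with complex eigenvalues forces regret $\Omega(\sqrt{HT})$. A stability margin is thus necessary for general dynamics and unnecessary for real ones.

Our results are information-theoretic, and we make no claim of computational efficiency. For complex eigenvalues we prove only the lower bound, and the exact dependence on $H$ there remains open.

### 1.3 Related Work

**Bandits with latent dynamics.** The closest works are Choi et al. (2025) and Hwang et al. (2026), whose open-loop benchmark we use. We also allow a direct reward term. This covers the rewards of Mussi et al. (2023), whose bounds grow polynomially with the memory horizon, and the scalar model of Khosravi et al. (2023). When the evolution rate is unknown, the latter authors obtain sublinear regret only under additional assumptions. Theorem 1 with $n=1$ removes those assumptions. Our lower bounds concern the whole class, and particular subclasses may be easier. Related models include satiation (Leqi et al., 2021) and finite memory windows (Liu and Jia, 2026).

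**Adaptive preferences.** Agarwal and Brown (2022) introduced local learnability, the requirement that behavior near one memory vector determine a model globally. Lemma 2 is a statement of this type for hidden memory. Amichay and Mansour (2025) proved a $T^{4/5}$ rate for rested arms with linear drift, where short experiments must also be extrapolated.

**Prediction and extrapolation.** Hazan et al. (2017) showed that symmetric systems can be *predicted* without a stability margin, using polylogarithmically many filters. Lemma 1 is a variant of their observation. Our extrapolation bounds use classical ideas from power sums (Turán, 1984) and analytic continuation (see Trefethen, 2020). A similar logarithmic limit on extrapolation appears in the unseen species problem (Orlitsky et al., 2016).

**Exploration and lower bounds.** Algorithm 1 uses the explore-or-exploit principle of Kearns and Singh (2002). We count its epochs by the usual determinant argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Our lower bounds borrow moment matching from mixture estimation (Heinrich and Kahn, 2018) and a hidden frequency from gain estimation (Tu et al., 2019).

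## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C_n$ for sufficiently large constants depending only on $n$. The notations $\lesssim$ and $\tilde O$ hide a factor $C_nK^{O(1)}(\log T)^{C_n}$, where $K$ is the action dimension. We assume that $2\le K\le T$ and that $T$ is large in terms of $n$, as the bounds are otherwise trivial.

### 2.1 Interaction Model

The action set $\mathcal U$ is finite, and
$$\{e_1,\dots,e_K\}\subseteq\mathcal U\subseteq\Big\{u\in[-1,1]^K:\sum_i u_i=1\Big\}.$$
We call $e_i$ *arm $i$*. Any finite action set in $\mathbb R^p$, such as $\{-1,1\}^p$, takes this form with $K\le p+1$: use barycentric coordinates with respect to a simplex of actions of maximum volume.

A model $M=(A,B,C,D,\rho)$ has a hidden state $x_t\in\mathbb R^n$, with $x_1=0$. In round $t$:

- we choose $u_t\in\mathcal U$;
- we observe the reward $r_t=\langle\rho+Cx_t,u_t\rangle+z_t$;
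- the state becomes $x_{t+1}=Ax_t+Bu_t+Dw_t$.

Conditionally on everything preceding them, $z_t$ is centered and 1-sub-Gaussian, and $w_t$ is standard Gaussian.

The *kernels* of $M$ are $g_{ij}(k)=(CA^kB)_{ij}$ for $k\ge0$. A fixed action sequence has mean rewards
$$\mu_t^M=\sum_i u_{t,i}\Big(\rho_i+\sum_{s<t}\sum_j g_{ij}(t-1-s)\,u_{s,j}\Big).\tag{1}$$
All models are *normalized*, meaning that
$$|\rho_i|\le1,\qquad\sum_{k<T}|g_{ij}(k)|\le1,\qquad\sum_{k<T}\|CA^kD\|\le1.$$
Let $J^M=\sum_{t\le T}\mu^M_t$. Then $|\mu_t^M|\le2K^2$, and changing one action changes $J^M$ by at most $6K^2$. The regret is
$$\mathrm{Reg}=\max_{u_1,\dots,u_T}J^M(u_1,\dots,u_T)-\mathbb E\sum_{t\le T}r_t .$$

A *continuation* is a sequence of actions which follows the current history and ends by round $T$. We write $\mu^M(\sigma)$ for the vector of means (1) along a continuation $\sigma$.

### 2.2 Memory Horizons

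**Definition 1 (Real Memory Models).** For an integer $2\le H<T$, the class $\mathcal M(n,H)$ consists of the normalized $n$-dimensional models in which every eigenvalue of $A$ is real and has modulus at most $1-1/H$. The class $\mathcal M(n,T)$ allows all eigenvalues in $[-1,1]$.

Our rates are expressed through
$$L_n(H,T)=\min\big\{H,\ (T^2H^{4n})^{1/(4n+3)}\big\}.$$
The minimum equals $H$ when $H\le T^{2/3}$. Otherwise it equals the second term, which is then at least $T^{2/3}$.

### 2.3 Mixtures of Memory Vectors

For $\gamma\in(0,1)$, the *$\gamma$-discounted memory vector* is given by $v_1^\gamma=0$ and $v_{t+1}^\gamma=\gamma v_t^\gamma+(1-\gamma)u_t$. Apart from its initial normalization, this is the memory vector of Agarwal and Brown (2023).

**Definition 2 (Mixture Models).** The class $\mathcal M_{\rm mix}$ consists of the models with $D=0$ and
$$\mu_t=\langle\rho,u_t\rangle+\sum_l u_t^\top W_l\,v_t^{\gamma_l},$$
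where the sum has any finite number of terms, $|\rho_i|\le1$, and $\sum_l|W_l(i,j)|\le1$ for all $i,j$.

The kernels here are $g_{ij}(k)=\sum_lW_l(i,j)(1-\gamma_l)\gamma_l^k$, so these models are normalized.

## 3 Optimal Regret for Long Memory Horizons

We first show that a few known memory vectors can stand in for the hidden state. This limits how often our predictions can be badly wrong. We then bound how far a locally accurate model can be trusted. Full proofs are in Appendix A.

### 3.1 Characterizing Models via Memory Vectors

**Lemma 1.** For some $d\le C_nK^2\log^2T$ there are features $\phi_t\in\mathbb R^d$, depending only on $u_1,\dots,u_t$, and vectors $\theta(M)\in\mathbb R^d$, all of norm at most $R=T^{C_n}$, such that
$$|\mu_t^M-\langle\theta(M),\phi_t\rangle|\le1/T$$
for every $M\in\mathcal M(n,T)$, every action sequence and every $t$.

The features are built by applying the discounted memory update repeatedly, with horizons $1,2,4,\dots$. This is the only step in the proof of Theorem 1 that needs real eigenvalues.

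### 3.2 Local Learning

**Lemma 2.** Let $\sqrt T\le L\le H$ and $\Gamma\ge1$, and fix a history with at least $L$ rounds remaining. Suppose $M,M'\in\mathcal M(n,H)$ satisfy $\|\mu^M(\sigma)-\mu^{M'}(\sigma)\|\le\Gamma$ for every continuation $\sigma$ of length $L$. Then every continuation $\sigma$, of any length, satisfies
$$\|\mu^M(\sigma)-\mu^{M'}(\sigma)\|_1\lesssim T\cdot\frac{\Gamma}{\sqrt L}\Big(\frac HL\Big)^{2n}.$$

*Proof sketch.* Randomized probes bound the frequency response of the difference of the two models. This bounds the $\ell_1$ norm of the kernel difference on lags up to about $L$. That difference obeys a linear recurrence of order $2n$, and the recurrence carries the bound out to lag $H$. ∎

### 3.3 Probing and Planning

The algorithm maintains a set $\mathcal P$ of plausible models. A continuation $\sigma$ is *revealing* if some $M,M'\in\mathcal P$, its *witnesses*, satisfy $\|\mu^M(\sigma)-\mu^{M'}(\sigma)\|>\Gamma$. A *plan* for $M$ is a continuation to round $T$ which maximizes $J^M$.

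The algorithm pauses to probe whenever a short continuation is revealing. Otherwise it follows a plan until the plausible models disagree.

> **Algorithm 1 (Probe or Plan).** Set $L=\lceil L_n(H,T)\rceil$, $\Lambda=C_n\sqrt{K\log T}$, $N=1+\lceil d\log_2(1+4T^2R^4)\rceil$, $\Gamma=1+(2\Lambda+1)\sqrt N$ and $\mathcal P=\mathcal M(n,H)$. While rounds remain, run the following *epoch*.
>
> 1. Fix a plan for each $M\in\mathcal P$. The *candidates* are all prefixes of these plans and all continuations of length at most $L$.
> 2. If no candidate is revealing, play one of the plans to the end and stop. If $\mathcal P$ is empty, use any continuation instead.
> 3. Otherwise take a shortest revealing candidate $\sigma$, with witnesses $M,M'$. Let $v$ be the unit vector along $\mu^M(\sigma)-\mu^{M'}(\sigma)$.
> 4. Play $\sigma$ and observe the reward vector $r$. Remove from $\mathcal P$ every $M''$ with $|\langle v,r-\mu^{M''}(\sigma)\rangle|>\Lambda$.

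**Theorem 1.** For every model in $\mathcal M(n,H)$, Algorithm 1 has regret $\tilde O\big(\sqrt T+L_n(H,T)\big)$.

*Proof sketch.* Lemma 1 implies that there are $\tilde O(1)$ epochs. A probe costs $\tilde O(L)$. Following a plan costs $\tilde O(\sqrt T+H)$, where the second term pays for leaving the memory in a poor state. When $H>T^{2/3}$, Lemma 2 improves this cost to $\tilde O(L)$. ∎

## 4 Beyond Bounded Dimension: Mixtures of Discount Factors

With arbitrarily many discount factors there is no recurrence of bounded order. However, $s\mapsto\gamma^s$ is bounded and analytic on the right half-plane for every $\gamma\in(0,1)$. This lets us extrapolate a local model by a nearly logarithmic factor in time. In this section constants may depend on $K$.

> **Algorithm 2 (Multiscale Probing).** Set $m_0=\lceil T^{1/1800}\rceil$. Let $L$ be the least number of the form $2^qm_0$ which is at least $C_0T\log\log T/\log T$, for a large absolute constant $C_0$.
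>
> 1. For each ordered pair $i\ne j$ and each scale $m\in\{m_0,2m_0,4m_0,\dots,L\}$, put $\tau=m/m_0$. Repeat the following pattern $\lceil\sqrt T/m\rceil$ times: arm $i$ for $3m$ rounds, arm $j$ for $\tau$ rounds, and arm $i$ for $3m$ rounds.
> 2. For each window of $\tau$ consecutive positions in a pattern, average the rewards over the window and over all repetitions.
> 3. Choose a model in $\mathcal M_{\rm mix}$ which predicts all these averages to within $T^{-1/5}/2$, and play its plan. If none exists, play arbitrarily.

**Theorem 2.** For every model in $\mathcal M_{\rm mix}$, Algorithm 2 has regret $O(T\log\log T/\log T)$.

The first block of each pattern measures the effect of the existing memory. Extrapolating that effect lets us isolate the response to the short burst of arm $j$, without resetting the state. The proof is in Appendix B.

## 5 On Hardness of Early Commitment

Our lower bounds use two competing habits. Each arm makes itself more rewarding and the other arm less so. The learner pays for every round in which it hesitates, and reversing a formed habit costs $\Omega(H)$. It must therefore choose on the basis of a short experiment.

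Label the arms $a\in\{-1,+1\}$. Given a scalar kernel $g$ and constants $b,\rho$, consider the model with $D=0$, standard Gaussian reward noise, and
$$\mu_t=(a_t+b)\sum_{s<t}g(t-1-s)\,a_s-\rho a_t.\tag{2}$$

**Lemma 3.** Let $1\le L\le H\le T$ and $H\ge2$. Suppose the kernels $g_+\ge g_-\ge0$ each satisfy
$$g(k)\ge\frac\kappa H\ \text{ for }k<H,\qquad\sum_{k<T}g(k)\le\frac14,\qquad\sum_{k<T}(k+1)g(k)\le\frac H4.$$
Let $E(m)=\sum_{k<m}(g_+(k)-g_-(k))$ and $\Delta=\sum_{m<T}E(m)$, and suppose $\sum_{m<L}E(m)^2\le1/4$. Then there are $b,\rho\in[0,1]$ such that every algorithm has regret at least $\frac\kappa{48}\min\{L,\Delta\}$ on one of the two models (2).

It remains to find kernels which agree closely at short lags and separate at long ones.

**Theorem 3.** With two actions and no process noise, every algorithm has worst-case regret

(a) $\Omega\big(\sqrt T+L_n(H,T)\big)$ on $\mathcal M(n,H)$, with a constant depending only on $n$;

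(b) $\Omega(T\log\log T/\log T)$ on $\mathcal M_{\rm mix}$.

For (a) we split a binomial expansion with $2n$ terms into its even and odd parts. For (b) we write $(m/(m+L))^N$ as a signed mixture of exponentials with total weight $O(\sqrt N)$. The proofs are in Appendix C.

## 6 Barriers for Complex Eigenvalues

A slowly decaying oscillation responds only to a narrow band of frequencies. There are about $H$ such bands, and the learner must search among them.

**Theorem 4.** Let $2\le H\le T$. On normalized models with two actions, $n=2$, $D=0$ and spectral radius at most $1-1/H$, every algorithm has worst-case regret $\Omega(\sqrt{HT})$.

At $H=T$ the regret is linear, whereas two real eigenvalues allow regret $\tilde O(T^{10/11})$. The proof is in Appendix D.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- A. Agarwal, W. Brown (2022). Diversified recommendations for agents with adaptive preferences. NeurIPS.
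- A. Agarwal, W. Brown (2023). Online recommendations for agents with discounted adaptive preferences. arXiv:2302.06014.
- O. Amichay, Y. Mansour (2025). Rising rested MAB with linear drift. arXiv preprint.
- S. Boyd, J. Doyle (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9.
- S. Choi, Y. Sattar, Y. Jedra, M. Fazel, S. Dean (2025). Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
- E. Hazan, K. Singh, C. Zhang (2017). Learning linear dynamical systems via spectral filtering. NeurIPS.
- P. Heinrich, J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.
- T. Hwang, H. Choi, H. Ann, M. Oh (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
- M. Kearns, S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
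- K. Khosravi, R. Paes Leme, C. Podimata, A. Tsorvantzis (2023). Preferences evolve and so should your bandits. arXiv:2307.11655.
- L. Leqi, F. Kılınç-Karzan, Z. Lipton, A. Montgomery (2021). Rebounding bandits for modeling satiation effects. NeurIPS.
- J. Liu, H. Jia (2026). Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659.
- M. Mussi, A. Metelli, M. Restelli (2023). Dynamical linear bandits. ICML.
- A. Orlitsky, A. Suresh, Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- L. Trefethen (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- S. Tu, R. Boczar, B. Recht (2019). Minimax lower bounds for $\mathcal H_\infty$-norm estimation. ACC.
- P. Turán (1984). *On a New Method of Analysis and Its Applications.* Wiley.

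## A Omitted Proofs for Section 3

### A.1 Sequences of Finite Order

Let $S$ be the shift operator, $(Sg)(k)=g(k+1)$. A sequence $g$ has *order $m$*, with *roots* $\gamma_1,\dots,\gamma_m$, if $\prod_l(S-\gamma_l)g=0$. By the Cayley–Hamilton theorem, every kernel has order $n$, with the eigenvalues of $A$ as roots.

We use the following theorem of Boyd and Doyle (1987). If a real sequence $g$ has order $m$ with all roots in the open unit disk, then
$$\sum_{k\ge0}|g(k)|\le(2m+1)\max_{|z|=1}\Big|\sum_{k\ge0}g(k)z^k\Big|.\tag{3}$$

**Lemma 4.** Let $g$ have order $m$, with roots in $[-\varrho,\varrho]$ for some $\varrho\le1$, and let $G=\max_{k<m}|g(k)|$. There are numbers $|\alpha_r|\le2^rG$ and probability measures $\nu_r$ on $[-\varrho,\varrho]$ such that
$$g(k)=\sum_{r=0}^{\min(k,m-1)}\alpha_r\binom kr\int\gamma^{k-r}\,d\nu_r(\gamma).\tag{4}$$
In particular,
$$|g(k)|\le G\,(1+2k)^{m-1}\varrho^{\max(k-m+1,0)}.\tag{5}$$

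*Proof.* Newton interpolation gives
$$z^k\equiv\sum_{r<m}c_{k,r}\prod_{l\le r}(z-\gamma_l)\quad\text{modulo }\prod_{l\le m}(z-\gamma_l),$$
where $c_{k,r}$ is the divided difference of $z^k$ at $\gamma_1,\dots,\gamma_{r+1}$. By the Hermite–Genocchi formula, $c_{k,r}=\binom kr\int\gamma^{k-r}d\nu_r$ for a probability measure $\nu_r$ on the convex hull of those roots, independent of $k$.

Substitute $S$ for $z$, apply both sides to $g$, and evaluate at $0$. This gives (4) with $\alpha_r=(\prod_{l\le r}(S-\gamma_l)g)(0)$. Then (5) follows from $\sum_{r<m}(2k)^r\le(1+2k)^{m-1}$. ∎

We record two consequences. First, for integers $s\ge1$ and $0\le r<s$, the sequence $q\mapsto g(qs+r)$ has order $m$ with roots $\gamma_l^s$. Applying (5) to it and summing over $r$ gives
$$\sum_{qs\le k<(q+1)s}|g(k)|\le(1+2q)^{m-1}\sum_{k<ms}|g(k)|.\tag{6}$$
Second, let $\ell=\min\{T,\lceil C_nH\log T\rceil\}$. By (5), all kernels of models in $\mathcal M(n,H)$ satisfy
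$$\sum_{\ell\le k<T}|g_{ij}(k)|\le T^{-2}.\tag{7}$$

### A.2 Proof of Lemma 1

Let $P=\lceil C_n\log T\rceil$, and consider $\gamma=1-\lambda\in[0,1]$. If $\lambda\le2^{-P}/T$, then $|\gamma^k-1|\le2^{-P}$ for $k<T$. Otherwise $\lambda\in(\lambda_0/2,\lambda_0]$ for one of $O(P)$ powers of two $\lambda_0\le1$. The binomial theorem gives
$$\gamma^k=\sum_{p=0}^k\Big(1-\frac\lambda{\lambda_0}\Big)^p\binom kp\lambda_0^p(1-\lambda_0)^{k-p}.$$
The binomial weights sum to 1, so the terms with $p\ge P$ contribute at most $2^{-P}$. Negative $\gamma$ is handled by multiplying by $(-1)^k$.

We thus have $O(P^2)$ fixed sequences $\chi$, bounded by 1, whose combinations with coefficients in $[0,1]$ approximate every $(\gamma^k)_{k<T}$ with $|\gamma|\le1$ to within $2^{-P}$.

Insert these approximations into (4). Every kernel is then within $(1+2T)^n2^{-P}\le T^{-4}$ of a combination of the $O(nP^2)$ fixed sequences $\binom kr\chi(k-r)$, with coefficients at most $2^n$ in absolute value. Let $\theta(M)$ list $\rho$ and these coefficients for all $i,j$. Substituting into (1) defines $\phi_t$, and the error is at most $K^2T\cdot T^{-4}\le1/T$. ∎

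### A.3 Proof of Lemma 2

Number the remaining rounds $t=0,1,\dots$. Let $f_i(t)$ be the value of $\mu^M_t-\mu^{M'}_t$ when arm $i$ is played in all of rounds $0,\dots,t$. Let
$$\delta_{ij}=(g_{ij}-g_{ii})-(g'_{ij}-g'_{ii}).$$
The coordinates of each action sum to 1. So for any continuation, (1) gives
$$\mu_t^M-\mu_t^{M'}=\sum_iu_{t,i}\Big(f_i(t)+\sum_{0\le t'<t}\sum_j\delta_{ij}(t-1-t')\,u_{t',j}\Big).\tag{8}$$
Each $\delta_{ij}$ has order $2n$. So do the increments of $f_i$, and hence $f_i$ has order $2n+1$. All roots lie in $[-1,1]$. The hypothesis gives $\sum_{t<L}f_i(t)^2\le\Gamma^2$.

**Frequency response.** Fix $i\ne j$, write $\delta=\delta_{ij}$, and put $(\delta*p)_t=\sum_{t'<t}\delta(t-1-t')p_{t'}$ for $t<L$. Given $p\in[0,1/2]^L$, consider the random continuation which independently plays arm $j$ with probability $p_t$ and arm $i$ otherwise.

By (8), the expected disagreement in round $t$, given $u_t=e_i$, is $f_i(t)+(\delta*p)_t$. That event has probability at least $1/2$, so Jensen's inequality gives $\|f_i+\delta*p\|^2\le2\Gamma^2$. Hence $\|\delta*p\|\le3\Gamma$.

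A complex vector with entries of modulus at most 1 is a combination of four such vectors $p$, with coefficients of modulus 2. Taking $p_t=z^{-t}$ with $|z|=1$ yields
$$\sum_{t<L}|Z_t|^2\le(24\Gamma)^2,\qquad\text{where }Z_t=\sum_{k<t}\delta(k)z^k.$$

**Short lags.** Let $s=\lfloor L/(C_n\log T)\rfloor\ge2$ and $\beta=1-1/s$. Summation by parts gives
$$\sum_{k\ge0}\delta(k)\beta^kz^k=\frac1s\sum_{t\ge1}\beta^{t-1}Z_t.$$
The terms with $t<L$ contribute at most $24\Gamma\sqrt L/s$. By (5) we have $|Z_t|\le4(1+2t)^n$, so the remaining terms contribute at most $1/T$ when $C_n$ is large.

Apply (3) to the sequence $\delta(k)\beta^k$. Since $\beta^k\ge4^{-2n}$ for $k<2ns$, we obtain
$$\sum_{k<2ns}|\delta(k)|\lesssim\Gamma/\sqrt L.$$

**Long lags.** Let $Q=\lceil\ell/s\rceil\lesssim H/L$. Summing (6) over $q<Q$ and using (7) gives
$$\sum_{k<T}|\delta(k)|\lesssim Q^{2n}\,\Gamma/\sqrt L.\tag{9}$$

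Next, $(2n+1)s\le L$. By (6), the sum of $|f_i|$ over any block $[qs,(q+1)s)$ with $q\le Q$ is therefore at most $(1+2Q)^{2n}\Gamma\sqrt L$. By (7), $f_i$ varies by at most $4K/T^2$ over the remaining rounds $t\ge\ell$. Later blocks thus obey the same bound as block $Q$, up to an additive $4K/T$. There are at most $T/s+1$ blocks, so over all remaining rounds,
$$\sum_t|f_i(t)|\lesssim TQ^{2n}\,\Gamma/\sqrt L.\tag{10}$$
Substituting (9) and (10) into (8) proves the lemma. ∎

### A.4 Analysis for Algorithm 1

Note that $N,\Lambda,\Gamma\lesssim1$. Let $M^*$ be the true model.

**There are at most $N$ epochs.** Suppose the first $N$ epochs all play revealing continuations. For epoch $e$, with test vector $v$, let $\zeta_e=\sum_tv_t\phi_t$, so that $\|\zeta_e\|\le R\sqrt T$. Let $\theta=\theta(M)-\theta(M')$ for its witnesses.

By Lemma 1, $\langle\theta,\zeta_e\rangle\ge\Gamma-1$. Both witnesses passed all earlier tests, so $|\langle\theta,\zeta_{e'}\rangle|\le2\Lambda+1$ for $e'<e$. With $\Sigma_e=(2R)^{-2}I+\sum_{e'<e}\zeta_{e'}\zeta_{e'}^\top$, we get
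$$\theta^\top\Sigma_e\theta\le N(2\Lambda+1)^2=(\Gamma-1)^2.$$
By Cauchy–Schwarz, $\zeta_e^\top\Sigma_e^{-1}\zeta_e\ge1$, and so $\det\Sigma_{e+1}\ge2\det\Sigma_e$. There are at most $T$ epochs, which gives $2^N\le(1+4T^2R^4)^d$. This contradicts the choice of $N$.

**The true model survives.** Let $F(k)=CA^kD$. Consider an epoch starting in round $\tau$. Its actions and its vector $v$ are fixed at that time, and
$$\langle v,r-\mu^{M^*}\rangle=\sum_tv_tz_t+\sum_{s\ge\tau}\Big\langle\sum_{t>s}v_tF(t-1-s)^\top u_t,\ w_s\Big\rangle+\sum_tv_tu_t^\top\sum_{s<\tau}F(t-1-s)w_s.$$
By Young's convolution inequality, the sum of the first two terms is conditionally centered and sub-Gaussian with variance proxy $1+K$.

The third term is at most $\sqrt K\,Y_\tau$ in absolute value, where $Y_\tau$ is the norm of the block matrix $(F(t-1-s))_{\tau\le t\le T,\ s<\tau}$ applied to $(w_s)_{s<\tau}$. This matrix has norm at most 1. It factors through the state, so its rank is at most $n$. Gaussian concentration and a union bound give $\max_\tau Y_\tau\le C_n\sqrt{\log T}$, both in expectation and with probability $1-1/(2T)$.

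A further union bound over epochs shows that $M^*$ passes every test with probability at least $1-1/T$. The same decomposition with $v=(1,\dots,1)$ gives
$$\Big|\mathbb E\sum_t(r_t-\mu_t^{M^*})\Big|\le N\sqrt{KT}\ \mathbb E\max_\tau Y_\tau\lesssim\sqrt T.$$
It therefore suffices to bound $\max J^{M^*}-J^{M^*}(u_1,\dots,u_T)$ on the event that $M^*$ survives.

**The loss of an epoch.** For a history $h$, let $\mathrm{Opt}(h)$ be the largest value of $J^{M^*}$ over completions of $h$. An epoch which plays $\sigma$ has *loss* $\mathrm{Opt}(h)-\mathrm{Opt}(h\sigma)$. These losses sum to the quantity we must bound.

Suppose $\sigma$ has length at most $L$. Overwriting the start of the plan for $M^*$ with $\sigma$ shows that the loss is at most $6K^2L$.

Otherwise $\sigma$ is a prefix of the plan for some $M\in\mathcal P$, and no continuation of length $L$ is revealing. There are two cases.

*Case 1: $H>T^{2/3}$.* By Lemma 2, the total means of $M$ and $M^*$ along any continuation differ by $\lesssim TH^{2n}L^{-2n-1/2}\le L$. The whole plan for $M$ therefore has loss $\lesssim L$. The loss of its prefix $\sigma$ is no larger.

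*Case 2: $H\le T^{2/3}$.* Take two histories of equal length, followed by the same continuation. Under any model in the class, the total means along that continuation differ by at most
$$2\sum_{i,j}\sum_{k<T}(k+1)|g_{ij}(k)|\le2K^2(\ell+1)=:X,$$
by (7). The best achievable future totals after the two histories also differ by at most $X$.

Let $\sigma^*$ be the prefix of the plan for $M^*$ with the same length as $\sigma$. Write $\bar\mu^M(\sigma)$ for the sum of the entries of $\mu^M(\sigma)$. The loss is at most $\bar\mu^{M^*}(\sigma^*)-\bar\mu^{M^*}(\sigma)+X$. Optimality of the plan for $M$ gives $\bar\mu^M(\sigma^*)-\bar\mu^M(\sigma)\le X$.

No proper prefix of $\sigma$ or $\sigma^*$ is revealing, since it would be a shorter candidate. So $\bar\mu^M$ and $\bar\mu^{M^*}$ differ by at most $(\Gamma+4K^2)\sqrt T$ on each of $\sigma$ and $\sigma^*$. The loss is therefore at most
$$2X+2(\Gamma+4K^2)\sqrt T\lesssim H+\sqrt T.$$

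Summing over at most $N$ epochs proves Theorem 1. ∎

## B Omitted Proofs for Section 4

### B.1 Analytic Extrapolation

**Lemma 5.** Let $\psi$ be analytic with $|\psi|\le1$ on $\operatorname{Re}s>0$. Let $0<\eta\le e^{-10}$, and let $m\ge\log(1/\eta)$ be an integer. If $|\psi|\le\eta$ at the integers in $[m,2m]$, then $|\psi(s)|\le3\eta^{m/(30s)}$ for all real $s\ge m$.

*Proof.* Let $N=\lfloor\log(1/\eta)/10\rfloor$, so that $N\ge\log(1/\eta)/20$. For $r=1,\dots,N$, put
$$x_r=m+r\lfloor m/N\rfloor,\qquad b_r(s)=\frac{s-x_r}{s+x_r},\qquad B_r=\prod_{r'\ne r}b_{r'}.$$
Since $|b_{r'}(x_r)|\ge|r-r'|/(8N)$, we have
$$|B_r(x_r)|\ge\frac{(r-1)!\,(N-r)!}{(8N)^{N-1}}\ge\frac{(N-1)!}{(16N)^{N-1}}\ge(16e)^{-N}.$$
The function $I=\sum_r\psi(x_r)B_r/B_r(x_r)$ agrees with $\psi$ at every $x_r$. On the half-plane it satisfies $|I|\le\eta N(16e)^N\le\sqrt\eta$.

The quotient $(\psi-I)/\prod_rb_r$ is analytic. Each $|b_r|$ tends to 1 at the boundary and at infinity, so the maximum principle bounds the quotient by 2. For real $s\ge m$ we have $|b_r(s)|\le1-2m/(3s)$. Hence
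$$|\psi(s)|\le\sqrt\eta+2e^{-2Nm/(3s)}\le3\eta^{m/(30s)}.\qquad∎$$

### B.2 Analysis for Algorithm 2

Probing takes $O(L+\sqrt T\log T)=O(L)$ rounds, so its loss is $O(L)$. Each average involves at least $\sqrt T/m_0$ rewards. With probability $1-1/T$, the true model therefore meets the requirement in step 3. The true and chosen models then differ by at most $T^{-1/5}$ on every average.

Define $\delta_{ij}$ for these two models as in Appendix A.3. It has the form $\delta(k)=\sum_lc_l(1-\gamma_l)\gamma_l^k$ with $\sum_l|c_l|\le4$. We use the elementary bounds $(1-\gamma)\gamma^k\le1/k$ and $(1-\gamma)^2\gamma^k\le1/k^2$.

**Removing the existing memory.** Fix $i$, $j$ and $m$. For each repetition, define $f_i$ as in Appendix A.3, counting time from the start of that repetition. It is a constant plus a combination of the functions $\gamma_l^t$, with total weight $O(1)$.

Let $\bar f(s)$ be the average of $f_i(s+t)$ over $0\le t<\tau$ and over all repetitions. Then $\bar f$ is analytic and $O(1)$ on the half-plane. At the integers in $[m,2m]$ it is the disagreement on one of our averages, so there $|\bar f|\le T^{-1/5}$. Lemma 5, after rescaling, gives
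$$|\bar f(s)|=O\big(T^{-m/(150s)}\big)\qquad\text{for }s\ge m.\tag{11}$$
For $m\le s\le6m$ this is $O(T^{-1/900})=O(m_0^{-2})$.

**Lags up to $2L$.** Let $0\le k\le2m$. By (8), the disagreement on the window starting at position $s=3m+\tau+k$ is
$$\bar f(s)+\frac1\tau\sum_{0\le t,t'<\tau}\delta(k+t+t').$$
The second term is therefore $O(m_0^{-2})$.

At scale $m_0$ we have $\tau=1$, so $\sum_{k\le2m_0}|\delta(k)|=O(1/m_0)$. At a general scale, for $k\in[m,2m]$, we have $|\delta(k+t+t')-\delta(k)|\le8\tau/m^2$. Thus
$$|\delta(k)|=O\Big(\frac1{\tau m_0^2}+\frac\tau{m^2}\Big)=O\Big(\frac1{mm_0}\Big).\tag{12}$$
Summing over scales gives $\sum_{k\le2L}|\delta(k)|=O(\log T/m_0)$.

**Longer lags.** The function $\psi(s)=L\delta(L+s)/4$ is analytic and bounded by 1 on the half-plane. By (12) it is $O(1/m_0)$ at the integers in $[L/2,L]$. Lemma 5 gives
$$\sum_{2L<k<T}|\delta(k)|=O\Big(\frac TL\,m_0^{-L/(60T)}\Big),$$
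which is $O(1/\log T)$ when $C_0$ is large.

**Regret.** For each $i$, take $f_i$ from a pattern at scale $L$, which is played only once. For $s\ge L$ we have $|f_i(s)-\bar f(s)|=O(\tau/L)=O(1/m_0)$. With (11), this gives $|f_i(s)|=O(1/\log T)$ on $[L,T]$.

Now apply (8), using the start of this pattern as the time origin in the $i$th summand. In every round after probing, and for every continuation, the two models disagree by $O(1/\log T)$. The chosen plan therefore has loss $O(T/\log T)$. The total regret is $O(L)$, which proves Theorem 2. ∎

## C Omitted Proofs for Section 5

### C.1 Proof of Lemma 3

For either kernel, let $F(m)=\sum_{k<m}g(k)$ and $\bar F=\frac1T\sum_{m<T}F(m)$. Set $b=\kappa/3$ and $\rho=b(\bar F_++\bar F_-)/2$. Both models are normalized, and $b\bar F_\pm-\rho=\pm b\Delta/(2T)$. By (2),
$$J(a)=\sum_{s<t}g(t-1-s)\,a_sa_t+\sum_sa_s\big(bF(T-s)-\rho\big).$$

Let $N_+$ and $N_-$ count the two signs in $a$, and let $\nu=\min\{N_+,N_-,H\}$. Define
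$$\mathrm{cut}(a)=\sum_{s<t}g(t-1-s)\,|a_s-a_t|.$$
Under the model with kernel $g_\pm$, comparison with the constant sequence $\pm\mathbf 1$ gives
$$J(\pm\mathbf 1)-J(a)=\mathrm{cut}(a)+\frac{b\Delta}TN_\mp-b\sum_sa_s\big(F(T-s)-\bar F\big).\tag{13}$$

**The last sum is at most $\nu/2$ in absolute value.** Its weights sum to zero and have absolute value at most $1/4$. This gives the bound $\min\{N_+,N_-\}/2$. Their absolute values also sum to at most
$$2\sum_{m<T}\big(F(T)-F(m)\big)=2\sum_{k<T}(k+1)g(k)\le H/2.$$

**The cut is at least $\kappa\nu/3$.** Two opposite signs within a window of $H$ rounds contribute at least $2\kappa/H$. If some window has exactly $\lfloor H/2\rfloor$ plus signs, it contains at least $H^2/6$ such pairs, and the cut is at least $\kappa H/3$.

Otherwise the same sign has a majority in every window, because sliding a window changes its count by at most one. Each round with the other sign then contributes at least $\kappa$, and the cut is at least $\kappa\min\{N_+,N_-\}$.

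**Testing.** These two bounds show that (13) is at least $\kappa\nu/6+\kappa\Delta N_\mp/(3T)$. Suppose $N_\mp\ge L/2$. Then either $N_\mp\ge T/2$ or $\nu\ge L/2$, and in both cases (13) is at least $\frac\kappa{12}\min\{L,\Delta\}$.

On any action sequence, the two models' means in round $t$ differ by at most $2E(t-1)$. The KL divergence between the laws of the first $L$ rounds is thus at most $2\sum_{m<L}E(m)^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\mathcal E$ be the event that at least half of the first $L$ actions are $-1$. Then $\Pr_+(\mathcal E)+\Pr_-(\mathcal E^c)\ge1/2$. So one of the two models has $N_\mp\ge L/2$ with probability at least $1/4$. ∎

### C.2 Proof of Theorem 3(a)

Taking $C=0$ gives a two-armed Gaussian bandit, for which the $\Omega(\sqrt T)$ bound is standard. We may therefore assume $H\ge8$. Put
$$L=\lfloor L_n(H,T)\rfloor,\quad\epsilon=L/T,\quad\eta=\epsilon^{1/(2n-1)},\quad\gamma=1-1/H,\quad\beta=1-\eta/H,$$
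and define
$$g_\pm(k)=\frac{\gamma^k}{4H}\left[\Big(\frac{1+\beta^k}2\Big)^{2n-1}\pm\Big(\frac{1-\beta^k}2\Big)^{2n-1}\right].$$
On expanding, $g_+$ contains only the $n$ even powers of $\beta^k$, and $g_-$ only the $n$ odd powers. Each model (2) is thus realized by a diagonal $n\times n$ matrix $A$ with entries $\gamma\beta^j\in(0,1-1/H]$. Both lie in $\mathcal M(n,H)$.

The bracket lies in $[\beta^{(2n-1)k},1]$. Hence the three kernel conditions of Lemma 3 hold, with $\kappa=4^{-2n-1}$.

Since $1-\beta^k\le\eta k/H$, we have $E(m)\le\frac\epsilon2(m/H)^{2n}$. Therefore
$$\sum_{m<L}E(m)^2\le\frac{L^{4n+3}}{4T^2H^{4n}}\le\frac14.$$

For $H/4\le k\le H/2$ we have $1-\beta^k\ge\eta/8$, so $g_+(k)-g_-(k)\ge\epsilon/(C_nH)$. Keeping only these lags gives
$$\Delta=\sum_{k<T}(T-1-k)\big(g_+(k)-g_-(k)\big)\ge\frac{\epsilon T}{C_n}=\frac L{C_n}.$$
Lemma 3 now gives regret at least $L/C_n$. ∎

### C.3 Proof of Theorem 3(b)

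Let $N=\lceil\log_2T\rceil$ and $L=\lfloor T\log N/(8N)\rfloor$. Define
$$E(m)=\frac1{16\sqrt N}\Big(\frac m{m+L}\Big)^N,\qquad g_-(k)=\frac{(1-1/T)^k}{8T},\qquad g_+(k)=g_-(k)+E(k+1)-E(k).$$

**Both models are mixtures.** The function $1-(s/(1+s))^N$ is the Laplace transform of a function $\varphi$ on $(0,\infty)$. This $\varphi$ is a polynomial times $e^{-x}$, and $\int\varphi=1$. With $y=1/(1+\omega^2)$, its Fourier transform satisfies
$$|\hat\varphi(\omega)|\le\min\{2,N/|\omega|\},\qquad|\hat\varphi'(\omega)|^2=N^2y^2(1-y)^{N-1}\le Ny.$$
Plancherel's identity gives $\int(1+x^2)\varphi^2\le(8+\pi)N/(2\pi)\le2N$. By Cauchy–Schwarz, $\int|\varphi|\le2\sqrt N$.

With $\gamma_x=e^{-x/L}$ we have
$$E(k+1)-E(k)=\frac1{16\sqrt N}\int_0^\infty(1-\gamma_x)\gamma_x^k\,\varphi(x)\,dx.$$
This is a signed mixture of total weight at most $1/8$. By Carathéodory's theorem, a finite mixture of no greater weight has the same values for $k<T$. So $g_+$ and $g_-$ each have total weight at most $1/4$, and both models (2) lie in $\mathcal M_{\rm mix}$.

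**Applying Lemma 3.** The function $E$ is increasing and at most $1/16$, so the kernel conditions hold with $H=T$ and $\kappa=1/32$. For $m\le L$ we have $E(m)\le2^{-N}\le1/T$, which gives the condition on $\sum_{m<L}E(m)^2$. For $m\ge T/2$,
$$E(m)\ge\frac{e^{-2NL/T}}{16\sqrt N}\ge\frac1{16N^{3/4}}.$$
Hence $\Delta=\Omega(T/N^{3/4})=\Omega(L)$. The regret is $\Omega(L)=\Omega(T\log\log T/\log T)$. ∎

## D Proof of Theorem 4

If $H<2^{24}$, the standard $\Omega(\sqrt T)$ bound suffices. Otherwise let $\epsilon=2^{-11}\sqrt{H/T}$ and $\gamma=1-1/H$. For $\omega\in\frac{2\pi}H\{0,\dots,H-1\}$, consider arms $a\in\{-1,+1\}$, standard Gaussian reward noise, and
$$\mu_t=a_tX_t^\omega,\qquad X_t^\omega=\frac\epsilon H\sum_{k=1}^{t-1}\gamma^{k-1}\cos(\omega k)\,a_{t-k}.$$
This model is normalized. It is realized by taking $A$ to be $\gamma$ times the rotation through $\omega$.

**The optimum is large.** Draw a uniform phase $\xi$, and then independent actions with means $\cos(\omega t+\xi)$. Then $\mathbb E[a_ta_{t-k}]=\cos(\omega k)/2$. Every $x$ satisfies $\cos^2x+\cos^22x\ge1/4$, so $\sum_{k\le H/2}\cos^2(\omega k)\ge H/64$. Therefore
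$$\max J\ge\frac\epsilon{2H}\sum_{k=1}^{T-1}(T-k)\gamma^{k-1}\cos^2(\omega k)\ge\frac\epsilon{2H}\cdot\frac T2\cdot\frac12\cdot\frac H{64}=\frac{\epsilon T}{512}.$$

**Some frequency is missed.** Fix an action sequence and group the lags by their residue modulo $H$. Parseval's identity gives
$$\frac1H\sum_\omega(X_t^\omega)^2\le\frac{\epsilon^2}{H^2}\cdot\frac H{(1-\gamma^H)^2}\le\frac{3\epsilon^2}H.$$
Run the algorithm on the model whose means are all zero, and write $\mathbb E_0$ for expectation there. Some $\omega$ satisfies $\mathbb E_0\sum_t(X_t^\omega)^2\le3\epsilon^2T/H$. The KL divergence from the zero model to model $\omega$ is half of this expectation. Their total variation distance is thus at most $\epsilon\sqrt{T/H}=2^{-11}$.

The quantity $Y=\sum_t|X_t^\omega|$ is a function of the actions, with values in $[0,\epsilon T]$. By Cauchy–Schwarz, $\mathbb E_0Y\le\epsilon T\sqrt{3/H}\le2^{-11}\epsilon T$. Under model $\omega$, the algorithm's expected reward is therefore at most $\mathbb E_\omega Y\le2^{-10}\epsilon T$. Its regret is at least $2^{-10}\epsilon T=2^{-21}\sqrt{HT}$. ∎
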